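# Critical Errors of Validity and Satisfiability in Probability Logics

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Terwijn's ε-logic, the quantifier $\forall x$ tolerates a set of exceptions of measure ε. Earlier work fixes ε and varies the sentence. We fix the sentence and ask at which ε it becomes satisfiable, or valid. We call these numbers its *critical errors*.

We show that the critical errors of satisfiability are exactly the reals in $[0,1]$ that can be approximated from above in nondeterministic exponential time. For relational sentences, the critical errors of validity are exactly those that can be so approximated from below.

This determines, for every real ε in $(0,1)$, whether the logic is decidable. Satisfiability is decidable if and only if ε is computable but *not* approximable from above in nondeterministic exponential time. When ε is so approximable, satisfiability is $\Sigma^0_1$-complete over finite models and $\Sigma^1_1$-complete over countable models. Dual statements hold for relational validity. Finally, for any fixed rationals $0<\alpha<\beta<1$, it is NEXP-complete to distinguish a critical error of satisfiability at most $\alpha$ from one at least $\beta$.

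## 1 Introduction

A learner who sees only random examples cannot confirm that a law has no exceptions, but can confirm that its exceptions are rare. Terwijn [13], drawing on Valiant [14] and Keisler [7], built a logic on this observation. Its models carry a probability measure, $\exists$ is classical, and $\forall x$ means "for a set of $x$ of measure at least $1-\epsilon$." Following Yang [15], we call it εE-logic.

For rational $\epsilon\in(0,1)$, reasoning in this logic is known to be very hard. Table 1 collects the results.

| | finite models | countable models | all models |
|---|---|---|---|
| satisfiability | $\Sigma^0_1$-complete [15] | open | $\Sigma^1_1$-complete [10] |
| validity | $\Pi^0_1$-complete [15] | $\Sigma^0_1$-hard [15] | $\Pi^1_1$-hard [9] |

*Table 1: Rational $\epsilon\in(0,1)$, as recorded in [15].*

Raising ε makes every sentence easier to satisfy. So each sentence $\phi$ has a number $\operatorname{sat}(\phi)$ at which it becomes finitely satisfiable, and a number $\operatorname{val}(\phi)$ at which it becomes finitely valid. For monadic sentences, Yang's reduction to linear programming makes these numbers rational. In this paper we ask: **which real numbers are critical errors?**

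The answer is a complexity class. Call a real *right-NE* if upper bounds on it can be certified to precision $2^{-n}$ in nondeterministic time $2^{O(n)}$, and *left-NE* if lower bounds can be.

**Main Theorem.** *The numbers $\operatorname{sat}(\phi)$ are exactly the right-NE reals in $[0,1]$. The numbers $\operatorname{val}(\phi)$ with $\phi$ relational are exactly the left-NE reals in $[0,1]$. In both cases every value is attained by a universal relational sentence without equality.*

For instance, a single sentence becomes satisfiable exactly at $\epsilon=1/\pi$.

The theorem and its proof lead to the classification in Table 2. There, "$\equiv_T\epsilon$" means Turing equivalent to the set of rationals below ε.

| | finite models | countable models | all models |
|---|---|---|---|
| satisfiability, ε right-NE | $\Sigma^0_1$-complete | $\Sigma^1_1$-complete | $\Sigma^1_1$-hard |
| satisfiability, other ε | $\equiv_T\epsilon$ | same set | same set |
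| relational validity, ε left-NE | $\Pi^0_1$-complete | $\Pi^1_1$-complete | $\Pi^1_1$-hard |
| relational validity, other ε | $\equiv_T\epsilon$ | same set | same set |

*Table 2: Results of this paper, for every real $\epsilon\in(0,1)$.*

This settles the countable case and the decidability question for irrational ε, both raised in [15, §4], apart from validity with function symbols at irrational ε. Yang suggested that the rational results are likely to persist for general ε. They persist exactly at the critical errors. At a computable ε that is sufficiently hard to compute, the logic is decidable.

The closest classical analogue is the theorem of Jones and Selman [5] and Fagin [3] that first order spectra are the sets in NE. Reals approximable from one side by nondeterministic machines were studied by Ko [8]. Hypergraph Turán densities show a related contrast: they can be approximated effectively, but exact comparison is undecidable (see Li and Liu [12]).

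Several tools are borrowed. Approximating a probability structure by a finite sample is an old idea [7, 13], and finite approximations also underlie Kuyper's upper bound [10]. Trees come from [15]. Comparing measures through an auxiliary relation, and so forcing geometrically decreasing weights, comes from [10, 15].

The new difficulty is that those encodings rely on exact equations between measures. Near an irrational critical error no rational equation holds the model rigid, and a model may violate all our axioms slightly. We must show that every violation costs more than it gains.

The outline is as follows. Section 2 reviews the logics and proves three reductions. Section 3.1 shows that critical errors are NE reals, and Section 3.2 proves the converse. Section 3.3 establishes Table 2. Section 3.4 shows that even a crude approximation of $\operatorname{sat}(\phi)$ is NEXP-complete. Section 4 lists what remains open.

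### 1.1 Notation and Prerequisites

We write $\mathbb N=\{1,2,\dots\}$ and $[n]=\{1,\dots,n\}$.

#### 1.1.1 Logic

Decision problems are taken uniformly over all languages. A sentence is *relational* if it has no function or constant symbols; it may contain equality. It is *pure* if it is relational, has no equality, and has the form $\forall x_1\cdots\forall x_r\,\psi$ with $\psi$ quantifier-free. The length of $\phi$ is $|\phi|$.

We use Harel's theorem [4] that the following problem is $\Sigma^1_1$-complete. Given a finite set of Wang tiles with a distinguished tile, is there a tiling of $\mathbb N^2$ in which that tile occurs at $(1,n)$ for infinitely many $n$? We call such a tiling *recurring*.

#### 1.1.2 Measure Theory

We need three facts from [6, 21.10, 29.26, 18.1]. Let $A\subseteq X\times Y$ be analytic, with $X,Y$ Polish.

- $A$ is universally measurable.
- For a Borel probability measure $\mathcal D$ on $Y$, the set $\{x:\mathcal D(A_x)\ge p\}$ is analytic.
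- There is a universally measurable map choosing a point from each nonempty section $A_x$.

Universally measurable maps are closed under composition.

#### 1.1.3 Complexity

**Definition 1.1.1.** A real $\gamma$ is *left-NE* if some nondeterministic machine, given $N\in\mathbb N$ and $q\in\mathbb Q$, runs in time polynomial in $N$ and the length of $q$, accepts if $q\le\gamma$, and rejects if $q>\gamma+1/N$. It is *right-NE* if $-\gamma$ is left-NE.

Such reals are computable, and every polynomial-time computable real belongs to both classes. A fractional linear map with rational coefficients preserves the two classes if it is increasing, and exchanges them if it is decreasing.

Fagin's theorem [3] says that every isomorphism-closed NP class of finite structures is defined by an existential second order sentence. That sentence can be computed from a clocked machine for the class.

## 2 Probability Logics

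### 2.1 E-logic, F-logic, and Trees

Throughout, $0<\epsilon<1$. A *model* is a first order structure $\mathcal M$ with a probability measure $\mathcal D$ on its universe $M$. All relations, including equality if present, and all functions must be measurable for the product σ-algebras.

Sentences may be taken in prenex form [13], say $\Phi=\nabla_1x_1\cdots\nabla_nx_n\,\psi$. A *tree* consists of a root $V_\emptyset\subseteq M$, a set $V_{a_1}$ for each $a_1\in V_\emptyset$, a set $V_{a_1a_2}$ for each $a_2\in V_{a_1}$, and so on for $n$ levels. These sets are its *nodes*. A *branch* is a sequence $(a_1,\dots,a_n)$ with $a_{i+1}\in V_{a_1\cdots a_i}$ for all $i<n$.

**Definition 2.1.1** ([15, §3.2]). Consider trees all of whose branches satisfy $\psi$.

1. $(\mathcal M,\mathcal D)$ is an *εE-model of* $\Phi$ if there is such a tree whose $\exists$-nodes are nonempty and whose $\forall$-nodes have measure at least $1-\epsilon$.
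2. It is an *εF-model of* $\Phi$ if there is such a tree whose $\forall$-nodes equal $M$ and whose $\exists$-nodes have measure greater than $\epsilon$.

A sentence is *εE-satisfiable* if it has an εE-model, and *εE-valid* if its negation has no εF-model. The finite and countable versions restrict the size of $M$. In a countable model we may assume that all sets are measurable [15, Prop. 2.3.4].

The standard definition also requires definable sets to be measurable, either for the given ε or for all ε. Our theorems hold under these conventions too. Their existence assertions are witnessed by countable models, and their nonexistence assertions are proved for all models in the wider sense above.

### 2.2 Critical Errors

**Definition 2.2.1.** With $\inf\emptyset=1$, put
$$\operatorname{sat}(\phi)=\inf\{\epsilon:\phi\text{ is finitely εE-satisfiable}\},$$
$$\operatorname{val}(\phi)=\inf\{\epsilon:\phi\text{ is finitely εE-valid}\}.$$

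Both sets are closed upward in $(0,1)$.

**Example 2.2.2.** Let $0<a<b$ be integers. Use unary predicates to partition the universe into $b$ parts, and assert $\forall x\,U(x)$ for each union $U$ of $b-a$ parts. By averaging, this sentence is εE-satisfiable exactly when $\epsilon\ge a/b$.

### 2.3 Reductions for Pure Sentences

The prenex rules turn any equality-free relational sentence built from quantifier-free formulas by $\land$, $\lor$ and $\forall$ into a pure one. We use this without comment.

**Lemma 2.3.1.** *Let $\phi=\forall\vec x\,\psi$ be pure. Then $\forall\vec x\,\neg\psi$ is finitely εE-valid iff $\operatorname{sat}(\phi)\ge1-\epsilon$. Hence $\operatorname{val}(\forall\vec x\,\neg\psi)=1-\operatorname{sat}(\phi)$.*

*Proof.* Finite validity fails iff $\psi$ has a finite tree whose nodes all have measure greater than ε. There are finitely many nodes, so this holds iff $\operatorname{sat}(\phi)<1-\epsilon$. ∎

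The next lemma is the copying construction of Kuyper and Terwijn [11].

**Lemma 2.3.2.** *From a pure $\phi$ and a rational $\lambda\in(0,1)$ one can compute a pure $\phi^\lambda$ such that, for every ε, $\phi^\lambda$ has a $(\lambda\epsilon)$E-model iff $\phi$ has an εE-model. The same equivalence holds for finite models and for countable models.*

*Proof.* Let $\phi=\forall\vec x\,\psi$ and $\lambda=a/b$. Partition the universe into $b$ parts by new predicates. Let $\phi^\lambda$ be the conjunction, over all unions $U$ of $a$ parts, of
$$\forall\vec x\,\Big[\bigwedge_tU(x_t)\to\psi\Big].$$

In a model of $\phi^\lambda$, some $U$ has measure at least $\lambda$. Restrict the model and the corresponding tree to $U$, and normalize. Each node then omits measure at most ε.

Conversely, given an εE-model of $\phi$, pull its relations back to $M\times[b]$ and weight the copies equally. While all chosen elements lie in $U$, use the preimage of the old node together with the complement of $U$. Afterwards use the whole universe. Each node omits measure at most $\lambda\epsilon$. ∎

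The last reduction converts weak inequalities into strict ones.

**Lemma 2.3.3.** *From a pure $\phi$ one can compute a relational, equality-free $\phi^+$ with the following properties.*

1. *If $\phi$ has a countable $(1-\epsilon)$E-model, then $\phi^+$ has a countable εF-model.*
2. *If $\phi^+$ has an εF-model, then $\phi$ has a $(1-\epsilon)$E-model.*

*Proof.* Let $\phi=\forall x_1\cdots\forall x_r\,\psi$. The sentence $\phi^+$ says that a new relation $\prec$ is a strict partial order and that
$$\forall z\,\exists x_1\cdots\exists x_r\,\Big[\psi\lor\bigvee_tz\prec x_t\Big].$$
Write $U_z=\{y:z\prec y\}$.

(1) Pull the model back to $M\times\mathbb N$, giving the $n$th copy weight $2^{-n}$, and order by the second coordinate. Fix $z$, and let $\tau>0$ be the measure of $U_z$. Add $U_z$ to the preimage of each node, and use the whole universe once an element of $U_z$ has been chosen. Every node has measure at least $\epsilon+(1-\epsilon)\tau>\epsilon$.

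(2) We first show that $\rho=\inf_z\mathcal D(U_z)$ is zero. Otherwise choose $z$ with $u=\mathcal D(U_z)<2\rho$. Each $y\in U_z$ has $U_y\subseteq U_z$. So $\prec$ has measure at least $u\rho>u^2/2$ inside $U_z^2$, contradicting asymmetry.

Deleting $U_z$ from the nodes therefore gives, for every $0<p<\epsilon$, a tree for $\psi$ with nodes of measure at least $p$. Let $A^p_r$ be the set defined by $\psi$, and put
$$A^p_i=\{\vec a:\mathcal D(b:\vec ab\in A^p_{i+1})\ge p\}.$$
Such a tree exists iff $A^p_0$ contains the empty tuple. Continuity of measure and downward induction give $A_i^\epsilon=\bigcap_{p<\epsilon}A_i^p$. So a tree exists for $p=\epsilon$ as well. ∎

## 3 Critical Errors and Computability

### 3.1 Finite Approximation

**Lemma 3.1.1.** *Let $\Phi$ be prenex with $n\ge1$ quantifiers, let $0<\delta<1$, and put $N=\lceil(8n/\delta^2)^2\rceil$.*

1. *If $\Phi$ has an εE-model and $\epsilon+\delta<1$, then it has an $(\epsilon+\delta)$E-model with at most $N+|\Phi|N^n$ elements.*
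2. *If $\Phi$ is relational, has an εF-model, and $\delta<\epsilon$, then it has an $(\epsilon-\delta)$F-model with at most $N$ elements.*

*In both cases all probabilities can be taken to be multiples of $1/N$.*

*Proof.* Draw $N$ independent points, with empirical measure $\widehat{\mathcal D}$. Suppose sets $V(\vec u)$ are given, jointly measurably, for tuples $\vec u$ of length less than $n$. We claim that with positive probability
$$\widehat{\mathcal D}(V(\vec u))\ge\mathcal D(V(\vec u))-\delta\quad\text{for all such tuples of sample points.}\tag{1}$$
Indeed, fix the indices of $\vec u$ and condition on those points. At least $N-n\ge N/2$ independent points remain, and $n/N\le\delta/2$. Hoeffding's inequality bounds the probability of failure by $e^{-N\delta^2/4}$. There are at most $N^n$ index tuples, and $N^ne^{-N\delta^2/4}<1$.

It remains to choose the nodes measurably. In each case $A_n$ will be the set defined by the matrix $\psi$, and we define $A_i$ by downward recursion, writing $V(\vec a)=\{b:\vec ab\in A_{i+1}\}$.

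(2) If $\nabla_{i+1}=\exists$, put $\vec a\in A_i$ when $\mathcal D(V(\vec a))>\epsilon$. If $\nabla_{i+1}=\forall$, put $\vec a\in A_i$ when $V(\vec a)$ has measure 1 and contains every entry of $\vec a$. These sets are measurable by Fubini's theorem. They contain the initial segments of the branches of the given tree, including the empty one.

Almost surely, at each $\forall$-level, $V(\vec a)$ contains the whole sample for every sample tuple $\vec a\in A_i$. Together with (1), this makes the sample an $(\epsilon-\delta)$F-model.

(1) We first pass to a Borel model. Choose a countably generated sub-σ-algebra for which all symbols of $\Phi$ are measurable; for function symbols this takes countably many closure steps. The generators define a map $\pi:M\to2^{\mathbb N}$. Relations and functions factor through $\pi$ as Borel relations and functions. If equality occurs, its measurability makes $\pi$ injective. Thus $\pi$ preserves the truth value of $\psi$. Give $2^{\mathbb N}$ the image measure.

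In this Borel model, put $\vec a\in A_i$ when $V(\vec a)$ is nonempty (for $\exists$) or has measure at least $1-\epsilon$ (for $\forall$). These sets are analytic. An analytic set containing the image of a node has measure at least that of the node. So, by downward induction, the $A_i$ contain the images of the initial segments of the given branches.

Choose existential witnesses by universally measurable maps. The $\forall$-nodes then depend universally measurably on the earlier universal variables, so (1) applies. Intersecting them with the sample gives a tree for error $\epsilon+\delta$ with at most $N^n$ branches.

Keep the sample, the entries of these branches, and the values on them of all subterms of $\psi$. Restrict the relations to this finite set, and redefine arbitrarily any function value that falls outside it. Every branch still satisfies $\psi$. ∎

**Theorem 3.1.2.**

1. *If $\epsilon>\operatorname{sat}(\phi)$, then $\phi$ has a finite εE-model. If $\epsilon<\operatorname{sat}(\phi)$, it has no εE-model. The number $\operatorname{sat}(\phi)$ is right-NE.*
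2. *Let $\phi$ be relational. If $\epsilon>\operatorname{val}(\phi)$, then $\phi$ is εE-valid. If $\epsilon<\operatorname{val}(\phi)$, it fails in a finite model. The number $\operatorname{val}(\phi)$ is left-NE.*

*Both numbers are computable uniformly in $\phi$.*

*Proof.* The statements about models follow from Lemma 3.1.1 with $\delta$ small.

For $\operatorname{sat}(\phi)$, on input $(N,q)$, reject if $q<0$, and otherwise accept if $q+1/N\ge1$. In the remaining case, guess a model within the bounds of the lemma for $\delta=1/(2N)$, and check $\phi$ at error $q+1/N$. For fixed $\phi$ this takes polynomial time. It succeeds if $q\ge\operatorname{sat}(\phi)$ and fails if $q+1/N<\operatorname{sat}(\phi)$.

For $\operatorname{val}(\phi)$, guess a $(q-1/N)$F-model of $\neg\phi$ in the same way. Exhaustive search gives uniform computability. ∎

### 3.2 Realizing the NE Reals

We begin by putting Fagin's theorem in universal form. Below, $F$ means "first," $S$ means "successor," and $\approx$ replaces equality. The symbol $P$ is binary and $B$ is unary. An *axiom* is a quantifier-free relational formula without equality, asserted for all values of its variables.

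**Lemma 3.2.1.** *From a machine for an NP class $\mathcal K$ of ordered structures $([n],<,P,B)$, one can compute a finite set $\Gamma$ of axioms with the following properties.*

1. *Suppose a structure satisfies $\Gamma$, with $F(a_1)$ and $S(a_i,a_{i+1})$ for $i<n$. Then $a_1<\dots<a_n$, and $<,P,B$ induce a member of $\mathcal K$ on these points.*
2. *If all initial segments of $(\mathbb N,<,P,B)$ lie in $\mathcal K$, it expands to a structure satisfying $\Gamma$ in which $F,S,\approx$ have their intended meanings.*

*Proof.* Include axioms saying that $<$ is a strict partial order, that $\approx$ is reflexive, and that $S(x,y)$ implies $x<y$ with no $z$ between them. For every relation symbol $R$ of $\Gamma$, including $\approx$, include
$$\bigwedge_uy_u\approx y'_u\to\big(R(\vec y)\leftrightarrow R(\vec y\,')\big).\tag{2}$$
For later use, also include
$$F(y)\land F(z)\to y\approx z,\tag{3}$$
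$$S(x,y)\land S(x,z)\to y\approx z,\qquad S(x,y)\land x\approx z\to S(z,y).\tag{4}$$
On a chain $a_1,\dots,a_n$ these axioms make $<$ the natural order and $\approx$ equality.

Let $\exists\vec U\,\nabla_1x_1\cdots\nabla_kx_k\,\psi$ define $\mathcal K$. Replace equality by $\approx$, and give each relation in $\vec U$ an extra argument $z$, which stands for the last element. With new relations $J_t,J'_t$, include $J_0(z)$ and $J_k(z,\vec x)\to\psi$. If $\nabla_{t+1}=\forall$, include
$$J_t(z,\vec x)\land\neg(z<y)\to J_{t+1}(z,\vec x,y).$$
If $\nabla_{t+1}=\exists$, include
$$J_t(z,\vec x)\to J'_t(z,\vec x,z),\qquad J'_t(z,\vec x,y)\land F(y)\to J_{t+1}(z,\vec x,y),$$
$$J'_t(z,\vec x,y)\land S(y',y)\to J_{t+1}(z,\vec x,y)\lor J'_t(z,\vec x,y').$$
Finally, close $\Gamma$ under identification of variables.

For (1), take $z=a_n$. By downward induction, $J_t(z,\vec x)$ implies that the formula after the first $t$ quantifiers holds in the chain. In the existential case, $J'_t$ descends the chain until it meets a witness.

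For (2), choose witnesses $\vec U$ separately on each $[z]$. Let $J_t(z,\vec x)$ say that $\vec x\in[z]^t$ satisfies that formula in $[z]$. Let $J'_t(z,\vec x,y)$ say that there is a witness at most $y$. ∎

The main construction follows.

**Proposition 3.2.2.** *Let $\theta\in(3/4,1)$ be right-NE. There is a pure sentence $\Phi$ that has a countable θE-model, no finite θE-model, and no εE-model for $\epsilon<\theta$.*

*Proof.* We rescale the measure to $\mu=\mathcal D/(1-\epsilon)$, which we call *mass*. The universal quantifier becomes
$$\mathsf Qx:\quad\text{"for a set of }x\text{ of mass at least }1\text{."}$$
The error now appears only in the total mass $1/(1-\epsilon)$. We want the least total mass of a model to be
$$w=1/(1-\theta)>4.$$

The number $\gamma=\lceil w\rceil-w\in[0,1)$ is left-NE. Write it in binary as $0.d_1d_2\ldots$, with infinitely many zeros. A model will earn a reduction in mass by exhibiting these digits together with certificates for them. It can also spend extra mass $\eta$ to evade the checks, but we shall see that this earns less than $\eta$.

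Part 1 defines $\Phi$, and Part 2 builds its intended model. Part 3 decodes an arbitrary model, and Part 4 bounds its mass.

**Part 1 (The sentence).** Let $\mathcal K$ consist of the structures $([n],<,P,B)$ such that

- $P=\{(\lfloor i/2\rfloor,i):2\le i\le n\}$, and
- the machine for $\gamma$ accepts $\big(n^{10},\ \sum_{i\in B}2^{-i}\big)$.

This class is in NP. Let $\Gamma$ be given by Lemma 3.2.1.

An integer $j$, computable from $\Gamma$, will be fixed in Part 4. Put
$$m=2^j,\qquad\gamma'=0.d_{j+1}d_{j+2}\ldots,\qquad h=m(w-3)-1+\gamma'.$$
Since $m\gamma-\gamma'$ is an integer between $0$ and $m-1$, the number $h$ is an integer, and $h\ge m$.

Besides $\Gamma$ we use *marker axioms*. For new unary predicates $I_1,\dots,I_{j+1}$ and each $t\le j$, they are
$$F(x)\to I_1(x),\qquad I_t(x)\land S(x,y)\to I_{t+1}(y),\qquad I_t(x)\to B(x)\ \text{ if }d_t=1.$$

By Boolean combinations of further predicates, partition the universe into
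$$G,\quad H,\quad Y_1,\dots,Y_h,\quad Z_0,\dots,Z_m.$$
Let $Y$ and $Z$ be the unions of the $Y_i$ and of the $Z_i$. The axioms will be imposed on $G$.

For quantifier-free $\alpha(\vec x,y)$, write $\|\alpha\|=\mu(y\in G:\alpha(\vec x,y))$. A *comparison* is a statement about $\vec x\in G$ of the form
$$\chi(\vec x)\to k\|\alpha\|\le l\|\beta\|,$$
where $\chi$ is quantifier-free and $(k,l)\in\{(1,1),(1,2),(2,1),(1,4)\}$. With new relations $C(x,y)$ and $C_0(y)$, we use six:

- **(C1)** $\|\top\|\le2\|F(y)\|$;
- **(C2)** $F(x)\to\|\top\|\le4\|S(x,y)\|$;
- **(C3)** $P(x,x')\to\|S(x,y)\|\le4\|S(x',y)\|$;
- **(C4)** $S(x,x')\land\neg B(x)\to2\|C(x,y)\|\le\|C(x',y)\|$;
- **(C5)** $S(x,x')\land B(x)\to\|\neg C(x',y)\|\le2\|\neg C(x,y)\|$;
- **(C6)** $I_{j+1}(x)\to\|C_0(y)\|\le\|C(x,y)\|$.

The first three force a long chain whose masses decay polynomially. The last three bound $\|C_0\|$ by the number with digits $B(j+1),B(j+2),\dots$.

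Write $G(\vec x)$ for $\bigwedge_tG(x_t)$. The sentence $\Phi$ is the conjunction of the following.

**(a)** $\mathsf Qy\,G(y)$ and $\mathsf Qy\,H(y)$.

**(b)** $\mathsf Q\vec x\,[G(\vec x)\land\alpha]$ for each axiom $\alpha$. In the axioms (4), $x$ is quantified first.

**(c)** For each comparison, take new relations $A_{uv}(\vec x,y)$ with $u\in[k]$ and $v\in[l]$. Make them disjoint and confine $y$ to $H$ by Boolean combinations. Assert
$$\mathsf Q\vec x\,\Big[G(\vec x)\land\Big(\chi\to\bigwedge_u\mathsf Qy\,\xi_u\land\bigwedge_v\mathsf Qy\,\zeta_v\Big)\Big],$$
where
$$\xi_u=(G(y)\land\neg\alpha)\lor\bigvee_vA_{uv},\qquad\zeta_v=(G(y)\land\beta)\lor\Big(H(y)\land\neg\bigvee_uA_{uv}\Big).$$

**(d)** Every union of $m$ of the sets $Y_i$ has mass at least 1.

**(e)** The sets $Z\setminus Z_i$ for $i\in[m]$, and the set $(Z\setminus Z_0)\cup(G\cap C_0)$, have mass at least 1.

**Part 2 (The intended model).** Let $G=\mathbb N$, with
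$$\mu(1)=\tfrac12,\qquad\mu(i+1)=4^{-1-\lfloor\log_2i\rfloor}.$$
These masses are nonincreasing and sum to 1, and each is at most the sum of the later ones. So every number in $[0,1]$ is the mass of a subset.

Let $B=\{i:d_i=1\}$, and let $P$ be as in $\mathcal K$. Every initial segment lies in $\mathcal K$, so we can expand to a structure satisfying $\Gamma$. Put $I_t=\{t\}$. Let $C(i,\cdot)$ be a set of mass $0.d_id_{i+1}\ldots$, and let $C_0=C(j+1,\cdot)$. All axioms and comparisons hold, and $c:=\|C_0\|=\gamma'$.

Let $H=\mathbb N\times[4]$, with $\mu(i,t)=2^{-i}/4$. Whenever the premise of a comparison holds, choose its $kl$ sets $A_{uv}(\vec x,\cdot)$ disjoint and of mass $\|\alpha\|/l$ each. This is possible because $kl$ divides 4 and $\|\alpha\|/l\le1/(kl)$. Then (c) holds.

Finally, make each $Y_i$ and $Z_i$ a point, with
$$\mu(Y_i)=\frac1m,\qquad\mu(Z_i)=\frac{1-c}m\ \ (i\ge1),\qquad\mu(Z_0)=\frac{1-c}m+c.$$
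Then (d) and (e) hold, and the total mass is
$$2+\frac hm+1+\frac{1-c}m=w-\frac{c-\gamma'}m.\tag{5}$$
Since $c=\gamma'$, this is a countable θE-model.

**Part 3 (Decoding a model).** Take any model of $\Phi$. Define its *slack* $\eta$ and its *gain* $g$ by
$$\eta=\mu(G)+\mu(H)-2\ge0,\qquad g=\frac{\|C_0\|-\gamma'}m.$$
Averaging (d) gives $\mu(Y)\ge h/m$. Summing (e) gives $m\mu(Z)+\|C_0\|\ge m+1$. Therefore
$$\mu(M)\ge w+\eta-g.\tag{6}$$

Both $\mu(G)$ and $\mu(H)$ lie in $[1,1+\eta]$. So each axiom holds on a tree in $G$ whose nodes omit mass at most $\eta$. The same is true of each comparison, once its conclusion is weakened to
$$k\|\alpha\|\le l\|\beta\|+5\eta.$$
Indeed, (c) gives $\|\alpha\|\le\sum_v\mu(A_{uv})+\eta$ for each $u$, and $\sum_u\mu(A_{uv})\le\|\beta\|+\eta$ for each $v$. Now sum these inequalities.

Put $\kappa=\sqrt\eta$. To *draw* from a set means to sample from its normalized mass. Fubini's theorem gives the following.

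> **(∗)** Suppose the $r$ variables of an axiom or weakened comparison are drawn independently from subsets of $G$ of positive mass at least $\kappa$. Then it fails with probability at most $r\kappa$. If the first variable is instead fixed in the root of the tree, the bound is $(r-1)\kappa$.

In the rest of this part we assume $\eta\le\eta_0$, where $\eta_0>0$ is small enough for the estimates below. These estimates involve only absolute constants and the lengths of the formulas in $\Gamma$. So $\eta_0$ is computable from $\Gamma$ and **does not depend on $j$**.

A *cell* is a set $X\subseteq G$ of positive mass at least $\kappa$ such that two independent draws from $X$ satisfy $y\approx z$ with probability at least $1-2\kappa$. Cells $X_1,\dots,X_n$ define a *majority structure* on $[n]$, in the language of $\Gamma$. In it, $R(i_1,\dots,i_a)$ holds iff $R$ holds with probability greater than $1/2$ on independent draws from $X_{i_1},\dots,X_{i_a}$.

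*Claim 1. Draw each $x_t$ independently from $X_{i_t}$. An atomic formula $R(x_{t_1},\dots,x_{t_a})$ in the language of $\Gamma$ differs from its majority value with probability at most $8a\kappa$. The majority structure satisfies $\Gamma$.*

Draw fresh independent points $x'_u$ from the cells of the $x_{t_u}$. The appropriate instance of (2) fails with probability at most $2a\kappa$, and so does its premise. Hence $R(x_{t_1},\dots,x_{t_a})$ and $R(\vec x\,')$ disagree with probability at most $4a\kappa$. These truth values are independent, and the second equals the majority value with probability at least $1/2$. The first assertion follows.

Now take an axiom of $\Gamma$ and assign cells to its variables. For small $\kappa$, with positive probability the axiom holds and all its atoms take their majority values. So it holds in the majority structure. This proves Claim 1.

For a measurable function $f$ on $G$, fix a median $f[i]$ of $f$ on $X_i$. We use medians through the following observation.

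> **(∗∗)** If $f(x)\le f'(x')$ with probability greater than $3/4$ on $X_i\times X_{i'}$, then $f[i]\le f'[i']$.

Indeed, the event that $f(x)\ge f[i]$ and $f'(x')\le f'[i']$ has probability at least $1/4$. Put $s(x)=\|S(x,y)\|$ and $c(x)=\|C(x,y)\|$.

*Claim 2. If $\eta>0$, put $n=\lceil\eta^{-1/5}\rceil$. There are cells $X_1,\dots,X_n$, with $X_1=F\cap G$, whose majority structure satisfies $S(i,i+1)$ for all $i<n$. If $\eta=0$, there is an infinite such sequence.*

By (C1), $X_1$ has mass at least $(1-5\eta)/2$. By (3) and (∗), it is a cell.

Suppose $X_1,\dots,X_i$ have been found. By Claim 1 and Lemma 3.2.1, their majority structure lies in $\mathcal K$, so $P$ has its intended meaning. Comparison (C2) gives $4s[1]\ge1-5\eta$. Comparison (C3), with Claim 1, (∗) and (∗∗), gives
$$4s[t]\ge s[\lfloor t/2\rfloor]-5\eta\qquad(2\le t\le i).$$
By induction,
$$s[i]\ge4^{-1-\lfloor\log_2i\rfloor}-2\eta\ge\frac1{4i^2}-2\eta.$$
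This exceeds $\kappa$ if $\eta=0$. It also does if $i<\eta^{-1/5}$ and $\eta_0$ is small.

Choose $a\in X_i$ with three properties:

- $s(a)\ge s[i]$;
- $a$ lies in the roots of the trees for both axioms (4);
- $a\approx z$ for at least three quarters of the $z\in X_i$.

The first has probability at least $1/2$. The others fail with probability at most $2\kappa$ and $8\kappa$, so such an $a$ exists.

Let $X_{i+1}=\{y\in G:S(a,y)\}$. The first axiom in (4) makes this a cell. By the second, $S$ holds on $X_i\times X_{i+1}$ with probability at least $3/4-2\kappa>1/2$. This proves Claim 2.

*Claim 3. If $X_1,\dots,X_n$ is such a chain and $n>j$, then*
$$g\le n^{-10}+2^{2-n}+11\eta/m.\tag{7}$$

Let $d_i^*\in\{0,1\}$ be the majority value of $B(i)$. Membership in $\mathcal K$ gives
$$\sum_{i\le n}d_i^*2^{-i}\le\gamma+n^{-10}.$$

For $t\le j+1$, the marker $I_t$ holds on at least three quarters of $X_t$. This is clear for $t=1$. If it held for $t$ and failed for $t+1$, the second marker axiom would fail on $X_t\times X_{t+1}$ with probability at least $3/16-16\kappa>2\kappa$, contrary to (∗).

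The third marker axiom now gives $d_t^*\ge d_t$ for $t\le j$. Consequently
$$\sum_{j<i\le n}d_i^*2^{-i}\le\gamma'/m+n^{-10}.\tag{8}$$

The weakened conclusions of (C4) and (C5) imply $2c(x)\le d+c(x')+6\eta$, where $d$ is the truth value of $B(x)$. So Claim 1, (∗) and (∗∗) give
$$c[i]\le\tfrac12\big(d_i^*+c[i+1]\big)+3\eta\qquad(i<n).$$
On at least a quarter of $X_{j+1}$ we have both $I_{j+1}(x)$ and $c(x)\le c[j+1]$. Thus (C6) gives $\|C_0\|\le c[j+1]+5\eta$. Iterate the recurrence, using $c[n]\le2$. The errors form a geometric series, and we obtain
$$\|C_0\|\le\sum_{j<i<n}d_i^*2^{j-i}+2^{j+2-n}+11\eta.$$
Divide by $m$ and apply (8). This proves Claim 3.

**Part 4 (The lower bound).** Fix $j\ge41$ with $2^{1-j}\le\eta_0$. There are three cases.

- If $\eta>2^{1-j}$, then $g\le(1+\eta)/m<\eta$.
- If $0<\eta\le2^{1-j}$, take $n=\lceil\eta^{-1/5}\rceil$. Then $n>j$ and $n\ge256$, so $2^{2-n}\le n^{-10}\le\eta^2$. By (7), $g\le2\eta^2+11\eta/m<\eta$.
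- If $\eta=0$, let $n\to\infty$ in (7) to get $g\le0$.

By (6), we conclude:

> **(†)** Every model of $\Phi$ has total mass at least $w$, and equality forces $\eta=0$.

So there is no εE-model for $\epsilon<\theta$. In a θE-model we have $\eta=0$. Independent draws from the infinitely many cells then almost surely form an infinite strictly increasing chain, so the model is infinite. ∎

*Proof of the Main Theorem.* Theorem 3.1.2 gives one inclusion in each case.

Let $\epsilon\in(0,1)$ be right-NE. Choose a rational $\lambda\in(0,1)$ with $\theta=\epsilon/\lambda\in(3/4,1)$. The sentence $\Phi$ of Proposition 3.2.2 has $\operatorname{sat}(\Phi)=\theta$, by Theorem 3.1.2. Lemma 2.3.2 gives $\operatorname{sat}(\Phi^\lambda)=\epsilon$. A tautological matrix gives the value 0, and a contradictory one gives 1. The statement for validity follows from Lemma 2.3.1. ∎

### 3.3 Validity and Satisfiability for Every ε

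**Theorem 3.3.1.** *All entries of Table 2 hold. The lower bounds hold for relational sentences without equality.*

*Proof.*

**Part 1 (Noncritical ε).** Suppose ε is not right-NE. Then it is irrational and differs from every $\operatorname{sat}(\phi)$. By Theorem 3.1.2, all three forms of satisfiability are equivalent to $\operatorname{sat}(\phi)<\epsilon$. With an oracle for ε, we decide this by approximating both numbers until they separate. Conversely, Example 2.2.2 reduces comparison of a rational with ε to satisfiability.

The argument for validity is the same, using Lemma 2.3.1.

**Part 2 (Upper bounds).** In the remaining cases ε is computable, so comparison of a rational with ε is decidable.

Fix a finite structure and a tree. The largest achievable minimum measure of its probabilistic nodes is the optimum of a rational linear program, as in [15]. Searching through structures and trees shows that finite εE- and εF-satisfiability are $\Sigma^0_1$.

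A countable structure, its point weights, and a tree can be coded by one real. The conditions of Definition 2.1.1 are arithmetical in that code. So countable εE- and εF-satisfiability are $\Sigma^1_1$. Complementation gives the bounds for validity.

**Part 3 (Hardness over finite models).** By Lemma 2.3.2, it suffices for satisfiability to treat a right-NE $\theta\in(3/4,1)$.

Given a Turing machine $e$, alter $\mathcal K$ by waiving the condition on $B$ whenever $e$ halts on empty input within $n$ steps. Carry out the construction of Proposition 3.2.2, obtaining $\Phi_e$. This is effective: $\Gamma$ and $j$ are computable from $e$, and the fixed number $\gamma$ has computable digits.

If $e$ does not halt, the class $\mathcal K$ is unchanged. Hence $\operatorname{sat}(\Phi_e)=\theta$, and there is no finite θE-model.

If $e$ halts, change a digit $d_i=0$ to 1, at a position beyond both $j$ and the halting time. Every initial segment still lies in the altered class. The intended model built from these digits has $c>\gamma'$. By (5), its mass is less than $w$. Thus $\operatorname{sat}(\Phi_e)<\theta$, and there is a finite θE-model. This proves $\Sigma^0_1$-hardness.

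For left-NE ε, apply the construction at error $1-\epsilon$. Lemma 2.3.1 gives a sentence that is finitely εE-valid iff $e$ does not halt.

**Part 4 (Hardness over countable and arbitrary models).** Keep $\theta$, $j$ and $\Phi$ from Proposition 3.2.2. Given a tile set with distinguished tile $0$, introduce binary relations $T_\tau$, one for each tile, and binary relations $W$, $\sim$ and $R$.

Add axioms saying that each pair $(x,z)$ carries exactly one tile and that tiles at $S$-adjacent pairs match. Add also
$$W(x,x),\qquad W(x,z)\land S(z,z')\land F(u)\land\neg T_0(u,z)\to W(x,z').\tag{9}$$
Thus $W(x,\cdot)$ persists from $x$ until the distinguished tile next occurs. Close the new axioms under identification of variables.

To force each such wait to end, add two comparisons, where $\oplus$ is exclusive or:

- **(C7)** $W(x,z)\to\|x\sim y\|\le\|S(z,y)\|$;
- **(C8)** $x\approx x'\land\neg(x\sim x')\to\|x\approx y\|\le2\|R(x,y)\oplus R(x',y)\|$.

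Comparison (C8) adapts an observation of Hoover about product measurability; see [7]. We do not impose (2) on the new relations. Conjoin the new requirements to $\Phi$, as in (b) and (c), to obtain $\Psi$.

*Suppose a recurring tiling exists.* Use it to interpret the $T_\tau$ in the intended model. Let $n_i$ be the least $n\ge i$ with the distinguished tile at $(1,n)$. Let $W(i,n)$ mean $i\le n\le n_i$.

Split each point $i\in G$ into equally weighted points $(i,u)$, with $u\in\mathbb F_2^{\ell_i}$. Take $\ell_i$ so large that each has mass at most $\mu(n_i+1)$. Pull back the relations already defined. Let $\sim$ be equality, and let $R((i,u),(i',v))$ mean that $i=i'$ and $u\cdot v=1$.

Comparison (C7) holds by the choice of $\ell_i$. Comparison (C8) holds because distinct linear forms disagree on half of all vectors. So $\Psi$ has a countable θE-model.

*Conversely, take any θE-model of $\Psi$.* By (†), $\eta=0$. All axioms and comparisons therefore hold almost everywhere, and we have cells $X_1,X_2,\dots$.

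We claim that $\|x\sim y\|>0$ for almost every $x\in X_i$. Otherwise, let $X'\subseteq X_i$ be a set of positive mass on which it vanishes. For almost all pairs $x,x'\in X'$, the premise of (C8) holds and $\|x\approx y\|\ge\mu(X_i)$. So the sections $R_x,R_{x'}\subseteq G$ differ in mass at least $\mu(X_i)/2$.

But the sections of the measurable relation $R$ lie in a countably generated σ-algebra, whose measure algebra is separable. Hence $X'$ is covered by countably many measurable sets, on each of which any two sections differ by less than $\mu(X_i)/2$. One of these has positive mass, a contradiction.

Now draw $a_i\in X_i$ independently. Almost surely these points form a successor chain starting in $F$ and satisfy all the axioms. They therefore carry a tiling. Also almost surely, $\|a_i\sim y\|>0$, and (C7) holds at $(a_i,a_n)$ for $n\ne i$.

The sets $S(a_n,\cdot)$ are almost surely disjoint up to null sets. Indeed, a common successor $y$ of $a_n<a_{n'}$ would have $a_n<a_{n'}<y$, against the axiom for $S$. So their masses tend to zero.

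By (C7), for each $i$ only finitely many $n$ satisfy $W(a_i,a_n)$. By (9), the distinguished tile occurs at $(1,n)$ for some $n\ge i$. The tiling is recurring.

Harel's theorem and Lemma 2.3.2 now give $\Sigma^1_1$-hardness of countable and unrestricted satisfiability at every right-NE error. For left-NE ε, use the resulting pure sentences at error $1-\epsilon$ and apply Lemma 2.3.3. This gives $\Pi^1_1$-hardness of both forms of validity. ∎

**Corollary 3.3.2.** *Over finite, countable, or arbitrary models, εE-satisfiability is decidable iff ε is computable and not right-NE. Relational εE-validity is decidable iff ε is computable and not left-NE. Every open subinterval of $(0,1)$ contains an ε for which all six problems are decidable.*

*Proof.* Only the last assertion needs an argument. The numbers $\operatorname{sat}(\phi)$, together with the numbers $\operatorname{val}(\phi)$ for relational $\phi$, form a uniformly computable sequence. Effectively choose nested closed rational intervals, shrinking to a point, whose $k$th member avoids the $k$th term. Their common point is computable and differs from every term. ∎

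### 3.4 The Complexity of Approximation

Theorem 3.1.2 makes satisfiability decidable once a tolerance in ε is allowed. We now determine the cost, which is the same however wide the tolerance is.

We use the probabilistically checkable proofs for NEXP of Babai, Fortnow and Lund [2], amplified by expander walks [1].

**Proposition 3.4.1** ([2, 1]). *There is a constant $c\in(0,1)$ with the following property. For each $L\in\mathrm{NEXP}$ there is a polynomial $p$ such that, from a word $s$ and an integer $\ell\ge p(|s|)$, one can compute in time polynomial in $|s|+\ell$ a Boolean circuit with $\ell$ inputs and oracle gates of a common arity, satisfying:*

- *if $s\in L$, some oracle makes it accept every input;*
- *if $s\notin L$, every oracle makes it accept at most $2^{(1-c)\ell}$ inputs.*

**Theorem 3.4.2.** *Fix rationals $0<\alpha<\beta<1$. Distinguishing $\operatorname{sat}(\phi)\le\alpha$ from $\operatorname{sat}(\phi)\ge\beta$ is NEXP-complete, already for relational sentences.*

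*Proof.* For membership, guess a model at error $(\alpha+\beta)/2$ within the bounds of Lemma 3.1.1 for $\delta=(\beta-\alpha)/4$. It can be written down and checked in exponential time.

For hardness, the obstacle is that a model chooses both the distribution and the tree, so it partly controls the circuit's random input. We force it to leave enough randomness.

Given $s$, choose a sufficiently large $k=O(\log|s|)$ such that $r=\lfloor\alpha2^k\rfloor$ and $\ell=rk$ satisfy $\ell\ge p(|s|)$. Use $k$ unary predicates to give each element a *color* in $\{0,1\}^k$. Let $\phi_s$ be
$$\exists u_0\,\exists u_1\,\forall x_1\cdots\forall x_r\,\exists\vec y\ \psi,$$
where $\psi$ says:

- $u_0\ne u_1$, and every entry of $\vec y$ is $u_0$ or $u_1$;
- the colors of $x_1,\dots,x_r$ are distinct;
- $\vec y$ lists the gate values of an accepting computation on the concatenated colors, with $u_0,u_1$ as bits and one relation symbol as the oracle.

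This sentence has polynomial length.

If $s\in L$, take one element of each color, with the uniform measure and a successful oracle. At each universal level omit the colors already used. These have measure at most $\alpha$, so $\operatorname{sat}(\phi_s)\le\alpha$.

Suppose $s\notin L$ but $\phi_s$ has a βE-model. Fix $u_0,u_1$ in its tree; this fixes the oracle. Put $\rho=c/2$, and call a color *heavy* if its measure exceeds $1/(\rho r)$. Fewer than $\rho r$ colors are heavy.

Walk down the universal levels as follows. If the node contains an element of heavy color, take a fixed such element. Otherwise the node meets at least $(1-\beta)\rho r$ colors. Choose one of them uniformly, and take a fixed element of that color in the node.

Colors on a branch are distinct, so at least $(1-\rho)r$ steps are of the second kind. The color sequence determines the walk. Each sequence therefore has probability at most $((1-\beta)\rho r)^{-(1-\rho)r}$. All resulting sequences are accepted, so the number of accepted inputs is at least
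$$\big((1-\beta)\rho r\big)^{(1-\rho)r}=2^{(1-c/2)\,r\,(k-O(1))}>2^{(1-c)\ell}$$
for large $k$. This is a contradiction. Hence $\operatorname{sat}(\phi_s)\ge\beta$. ∎

## 4 Future Work

### 4.1 Bounded Arity

The arities in Proposition 3.2.2 grow with the exponent in the running time for $\theta$. We do not know which critical errors occur at a fixed arity, or with a fixed number of quantifiers.

### 4.2 Function Symbols and Equality

Lemma 3.1.1(2) requires a relational sentence, because a sample need not be closed under functions. We have not characterized the critical errors of validity when function symbols are allowed. Also, the hardness proof of Theorem 3.4.2 uses equality, and we do not know whether that can be avoided.

### 4.3 Unrestricted Models

In the last column of Table 2 we prove only hardness at critical ε. It is natural to expect Kuyper's $\Sigma^1_1$ upper bound for satisfiability to extend to every computable ε, but we have not proved this.
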